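# The approximability of time-dependent routing with profits under arbitrarily mild congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much time dependency adds to the difficulty of single-vehicle routing with profits. Travel times are FIFO, and on each road they stay within a factor $\Delta$ of a symmetric free-flow time. For $\Delta=1$, orienteering has a constant-factor approximation, and on trees with equal profits it is polynomially solvable. We show that for every fixed $\Delta>1$, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no quasi-polynomial algorithm approximates the time-dependent orienteering or profitable tour problem within $o(\log n/(\log\log n)^2)$. This holds on trees with two speeds and no time windows or capacities. For orienteering, it is tight up to the factor $(\log\log n)^2$. The hard instances have a very long horizon $T$, and for integer travel times this is necessary: for each fixed $\Delta$ we give a randomized $O(\Delta)$-approximation for orienteering in time quasi-polynomial in $nT$. Under the Exponential Time Hypothesis, no constant factor is achievable in time polynomial in $nT$. The lower bounds also apply to the gap of every relaxation solvable within these times.

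**Keywords:** Profitable Tour Problem; Orienteering; Time-Dependent Travel Times; Approximation Algorithms; Hardness of Approximation

## 1 Introduction and literature review

In routing problems with profits, a vehicle chooses which customers to serve within a planning horizon. Lera-Romero & Miranda-Bront (2021) study the time-dependent profitable tour problem (TDPTP) under the speed model of Ichoua et al. (2003). They derive polynomially separable inequalities from the time dependency and propose looking for further families. Behind this proposal lies a basic question: how much harder does congestion make the problem, and how much of the difference can an efficient algorithm or bound recover?

When all customers must be visited and the duration is minimized, mild congestion does little harm. If no arc is slowed by more than a factor $\Delta$, an optimal free-flow tour is within $\Delta$ of the optimum. Cordeau et al. (2014) base an exact method on a refinement of this bound. With profits the argument fails, because the free-flow route may overrun the horizon.

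For static travel times, a strict horizon can be handled. Blum et al. (2007) give a constant factor for orienteering, which Bansal et al. (2004) extend to prescribed endpoints and Chekuri et al. (2012) improve to $2+\varepsilon$. Zhao & Xiao (2026) obtain a constant on directed graphs. They also show that with one time window per customer the best polynomial-time ratio is $\Theta(\sqrt{\log n/\log\log n})$, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. For submodular rewards, Chekuri & Pál (2005) give a quasi-polynomial logarithmic approximation and a nearly matching lower bound. Belgi & Nutov (2026) achieve a logarithmic ratio in polynomial time.

Less is known for the time-dependent orienteering problem (TDOP). Fomin & Lingas (2002) obtain ratio $2+\varepsilon$ when the travel times between *all pairs* of sites are within a constant factor of one another. This excludes networks with both short and long trips. Buchin et al. (2024) prove NP-hardness on trees whose edges open and close. We know of neither a superconstant lower bound nor a constant-factor guarantee under a bound on the congestion of each arc.

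### 1.1 Our contributions

The terms below are defined in Section 2. First, the static guarantees survive no amount of congestion, however small.

**Theorem 1.** *Fix $\Delta>1$. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no quasi-polynomial algorithm approximates the TDOP or the TDPTP within $o(\log n/(\log\log n)^2)$. This holds for two-speed instances on trees, with congestion factor at most $\Delta$ and equal customer profits.*

Ratio $O(\log n)$ is achievable for the TDOP in quasi-polynomial time under arbitrary FIFO travel times (Proposition 1). Thus a speed variation of one percent on a tree is already almost as hard as the general case. It is strictly harder than static travel with arbitrary asymmetry and a time window at every customer.

Second, hardness persists for algorithms that can afford the whole time-expanded network.

**Theorem 2.** *Fix $\Delta>1$ and $0<\delta<1/4$, and assume the Exponential Time Hypothesis (ETH). Consider integral instances of either problem on trees, with congestion factor at most $\Delta$ and horizon $T$. No algorithm achieves ratio $(\log nT)^{1/4-\delta}$ in time polynomial in $nT$, and none achieves a constant ratio in time $\exp((\log nT)^{2-\delta})$.*

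Third, time quasi-polynomial in $nT$ does suffice for a constant, on every network.

**Theorem 3.** *Fix $\Delta\ge1$. For integral TDOP instances with congestion factor at most $\Delta$, a randomized algorithm finds a route of expected profit $\Omega(\mathrm{OPT}/\Delta)$ in time $\exp((\log nT)^{O(\log 2\Delta)})$.*

Theorems 1 and 2 concern deterministic algorithms. They extend to randomized ones under the randomized versions of the hypotheses.

The lower bounds follow the recursive scheme of Halperin & Krauthgamer (2003), in which a critical branching process makes the coverage decay with the depth. Zhao & Xiao (2026) enforce a related recursion with time windows. The new element here is a way to enforce it when every customer is always available and every road is always almost at full speed. Theorem 3 rests on a converse phenomenon: when a route returns to the same region very often, the time between its returns can be spent on tours that are feasible at the slowest speed.

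Section 2 defines the problems. Section 3 proves the lower bounds and draws their consequences for relaxations. Section 4 presents the algorithm, whose structural part is proved in Appendix A. Section 5 concludes.

## 2 Problem definition

The network is a connected undirected graph on $n$ vertices. Each edge $ij$ gives two arcs and has a positive integer length $d_{ij}$, its free-flow time. Let $d(x,y)$ be the shortest-path distance. Entering arc $ij$ at time $t$ leads to $j$ at time $t+\tau_{ij}(t)$, which is nondecreasing in $t$ (the FIFO property). The *congestion factor* is at most $\Delta$ if
$$d_{ij}\le\tau_{ij}(t)\le\Delta d_{ij}\qquad\text{for all arcs and times.}$$

Vertices have profits $p_v\ge0$, and those with positive profit are *customers*. The depots $v_s,v_e$ have no profit. A *route* is a timed walk from $v_s$ to $v_e$ within $[0,T]$ that may wait at vertices. We assume that one exists. A route collects the profit of each visited customer once. The TDOP maximizes this profit, and the TDPTP maximizes profit minus duration.

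We use two kinds of instances.

- In a *two-speed instance*, each arc has speed $1$ during listed *green* intervals and a common lower speed otherwise. As in Ichoua et al. (2003), the speed may change during a traversal. Numbers are written in binary.
- In an *integral instance*, $T$, the departure times and the travel times are integers.

Logarithms are binary, and $\mathrm{SUBEXP}=\bigcap_{\eta>0}\mathrm{DTIME}(2^{n^\eta})$. We use ETH in the form that 3SAT with $m_0$ clauses cannot be solved in time $2^{o(m_0)}$ (Impagliazzo et al., 2001).

### 2.1 Rounding profits and a logarithmic upper bound

Both of our algorithms start in the same way. They set to zero the profit of customers that lie on no route, so that $p_{\max}\le\mathrm{OPT}$. They then replace $p_v$ by $\lfloor 2np_v/p_{\max}\rfloor$, which loses at most a factor $2$.

The next result is the recursive greedy algorithm of Chekuri & Pál (2005), with arrival times in place of lengths.

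**Proposition 1.** *The TDOP with FIFO travel times has an $O(\log n)$-approximation that uses $n^{O(\log n)}$ earliest-arrival computations.*

*Proof.* The procedure $F_i(x,t,y,k,Z)$ seeks a sequence of stops from $x$ at time $t$ to $y$, such that the stops after $x$ have profit at least $k$ outside $Z$. $F_0$ tries the fastest path to $y$. For $i\ge1$, $F_i$ tries every vertex $v$ and integer $0\le k'\le 2n^2$. It calls $F_{i-1}(x,t,v,k',Z)$, gaining some profit $g\ge k'$. It then adds these stops to $Z$ and calls $F_{i-1}$ from $v$ to $y$ with target $(k-g)^+$. The earliest result is returned.

Suppose that $2^i$ stops, with repetitions allowed, lead from $x$ at time $t$ or later to $y$ at time $t'$ and have profit $P$ outside $Z$. We claim that $F_i$ arrives by $t'$ whenever $k\le\lceil P/(i+1)\rceil$. This is clear for $i=0$. Otherwise let the two halves have profits $P_1,P_2$ outside $Z$, and take the middle stop with $k'=\lceil P_1/i\rceil$. By induction, the first call arrives in time, and the second can meet any target up to $g'=\lceil(P_2-g)^+/i\rceil$. Since $(i+1)(g+g')\ge P_1+P_2\ge P$, the claim follows. Take $i=\lceil\log n\rceil$. □

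For integral instances, the algorithm of Belgi & Nutov (2026), applied to the time-expanded network, gives the same ratio in time polynomial in $nT$.

## 3 Lower bounds

It suffices to treat $\Delta=1+1/r$ for a positive integer $r$, with slow speed $1/\Delta$. Put $\theta=1-1/\Delta=1/(r+1)$. Constants in this section may depend on $r$.

### 3.1 A covering problem

We start from the PCP theorem of Dinur (2007). There is a constant $\gamma_0\in(0,1)$ and a polynomial reduction from 3SAT with $m_0$ clauses to 3SAT with $m\le m_0\,\mathrm{polylog}\,m_0$ clauses. Satisfiable formulas remain satisfiable. For the others, every assignment violates at least $\gamma_0m$ clauses of the output. Put $\gamma=\gamma_0/12$.

**Proposition 2.** *Take such an output formula, a power of two $M\ge2$ and an integer $H\ge1$, and let $N=8^{\lceil 2m/M\rceil}$. One can construct a prime $q$ with*
$$\max\{m,\,MN,\,H^2/\gamma\}\le q=O(m+MN+H^2)$$
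*and families $\mathcal S_1,\dots,\mathcal S_M$, each of at most $N$ subsets of $\mathbb F_q$, as follows. Choose one set per family, and let $Y$ count the chosen sets that contain a uniformly random element.*

1. *Every choice has $Y\le2$ and $\mathbb EY=1$.*
2. *If the formula is satisfiable, some choice has $Y\equiv1$.*
3. *Otherwise, every choice has $\operatorname{Var}Y\ge2\gamma$.*

*Proof.* Create elements $(x,C,0)$ and $(x,C,1)$ whenever variable $x$ occurs in clause $C$. Giving $x$ the value $\beta$ covers all elements $(x,C,\beta)$. A satisfying assignment $\alpha$ of the variables of $C$ covers all elements $(x,C,1-\alpha(x))$.

Split the variables evenly into $M/2$ parts, and likewise the clauses. Each part gives a family, with one set for each combination of choices in that part. If $x$ and $C$ agree, their two elements are covered once each. Otherwise one is covered twice and the other is missed. In the unsatisfiable case, at least a fraction $\gamma_0/6$ of the elements is missed.

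Replicate all elements equally until the universe is large enough. Then pad it to prime size, at most doubling it, with elements added to every set of $\mathcal S_1$. Finally, $\operatorname{Var}Y=2\Pr[Y=0]$. □

We number the sets of all families by distinct elements of $\mathbb F_q$.

### 3.2 Roads and trains

Fix an integer $K\ge2$ with $\Delta^K\ge T$. It is chosen in Section 3.6. A *road of unit $\ell$*, where $2\le\ell\le T$, is a path of $K$ edges of length $\ell$. A *train* departing at time $s$ in one direction makes the $j$-th arc in that direction green during $[s+(j-1)\ell,\,s+j\ell]$.

A vehicle slightly behind a train falls further behind on every edge, and one slightly ahead is caught up. A fast passage must therefore follow some train closely.

**Proposition 3.** *Suppose that the green intervals of a road in one direction come from trains departing at least $3\ell$ apart. Let a vehicle traverse its $K$ arcs in order, leaving at $t$ and arriving at $t'<t+(K+\theta)\ell$. Then some train $s$ satisfies*
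$$s-\ell<t\le s+1,\qquad t'\ge s+K\ell-1.$$

We say that the vehicle *rides* this train.

*Proof.* Write the traversal interval of arc $j$ as $[\alpha_j+(j-1)\ell,\ \beta_j+j\ell]$. Then
$$t=\alpha_1\le\beta_1\le\alpha_2\le\dots\le\beta_K=t'-K\ell<t+\theta\ell.$$
If $z_j$ is the non-green time on arc $j$, then $\beta_j-\alpha_j=\theta z_j$. Hence $z_j<\ell$, and the traversal overlaps the green interval of a train. Every such train departs in $(t-\ell,\ t+(1+\theta)\ell)$. There is therefore a single such train $s$, the same for all arcs, and
$$z_j=(s-\alpha_j)^++(\beta_j-s)^+.$$

If $\alpha_j\ge s$, this gives $\beta_j-s=\Delta(\alpha_j-s)$. Thus $t>s+1$ would imply $z_K>\Delta^K\ge\ell$, which is impossible. If $\beta_j\le s$, it gives $s-\alpha_j=\Delta(s-\beta_j)$. Thus $\beta_K<s-1$ would imply $z_1>\ell$. Finally, $t>\beta_K-\theta\ell\ge s-1-\ell/2\ge s-\ell$. □

### 3.3 Spines

A *gadget* is a rooted tree with a duration $D$. Opening a *slot* $[s,s+D]$ schedules trains in the gadget during that interval, and opens slots of smaller gadgets, its *children*. The slots of one gadget will have disjoint interiors.

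An *excursion* is the part of a route from leaving the root into the gadget until the next return to the root. It *fits* the slot if it lies in $[s-1,s+D+1]$. Every edge will have length at least $2$, so an excursion lasts at least $4$.

A *section* is a tree with an entry vertex, an exit vertex, an inbound duration $A$ and an outbound duration $B$. Put $F=A+B$ and $b=4MH^2$. A *spine* is the gadget formed, from the root down, by road $1$, section $1$, road $2$, and so on until section $b$. Its sections have the same shape. The unit $\ell_i$ of road $i$ and the duration are given by
$$E_b=F,\qquad \ell_i=2(r+1)(E_i+F),\qquad E_{i-1}=E_i+2K\ell_i+F,\qquad D=E_1+2K\ell_1.\tag{1}$$

In each slot an *express* runs from the root to the exit of section $b$ and back. It is a train on each road. It allows an *inbound window* of length $A$ and an *outbound window* of length $B$ for each section. Thus $E_i$ is the time that it spends beyond road $i$. Expresses of different slots are at least $D\ge3\ell_i$ apart, so Proposition 3 applies.

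A vehicle can gain much free time by turning back early. The next proposition shows that it can spend this time in only one section.

**Proposition 4.** *Consider any set of excursions into a spine that fit one slot, and let $i^*$ be the deepest section they reach. They visit each section $i<i^*$ exactly twice. One visit crosses from entry to exit during the inbound window, and the other crosses back during the outbound window, where each window is widened by $1$ at both ends.*

*Proof.* Let the express enter road $i$ at time $s_i$ and return to its upper end at time $s_i'$. We show by induction, for $i\le i^*$, that the excursions use road $i$ only during
$$[s_i-A-1,\ s_i'+B+1].$$
This holds for $i=1$.

The length of this interval exceeds $2K\ell_i$ by $E_i+F+2<\theta\ell_i$. Hence each edge of road $i$ is traversed exactly once in each direction, and Proposition 3 applies to both passages. Each passage starts within $\theta\ell_i$ of the corresponding departure of the express, so the train ridden is this express. The vehicle therefore reaches section $i$ at most one unit before the express, and finally leaves it at most one unit after. This is the claim for $i+1$.

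For $i<i^*$, the vehicle rides the express on roads $i$ and $i+1$ in both directions, which gives the two crossings. □

### 3.4 Doublers and selectors

We use two kinds of spines. In both, the children have the same shape and a common duration $D'$.

In a *doubler*, each section is one child, whose root is both entry and exit. We set $A=B=D'$, and both windows are slots of the child.

In a *selector*, each section consists of $R=10(r+1)NMH^2$ *blocks* in series. A block consists of $q^3+1$ roads in series, of unit $\ell_0=Rq^3D'$. A child is rooted at each of the $q^3$ inner junctions, and these children are indexed by $\mathbb F_q^3$. If $W$ is the distance from entry to exit, we set
$$A=W+4N\ell_0,\qquad B=W.$$
The outbound arcs of these roads are always green.

Each inbound window has at most $N$ *local trains*, numbered $c=0,1,\dots$. Train $c$ leaves the entry $4c\ell_0$ after the window begins. It runs along all the roads and stops for time $D'$ at certain children, specified in Section 3.5. Each stop is a slot of that child.

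The *offset* of a vehicle or train is the time since the window began, minus its distance from the entry. The stops of a train total at most $\ell_0$, so train $c$ always has offset in $[4c\ell_0,(4c+1)\ell_0]$. Local trains therefore finish within the window and stay at least $3\ell_0$ apart. Inbound windows of different slots are at least $2K\ell_1>3\ell_0$ apart. In particular, the slots of each child have disjoint interiors.

The offset acts as a memory: it records which train the vehicle has chosen, and it can change substantially only a few times.

**Proposition 5.** *Consider crossings of a selector section within the widened windows. An outbound crossing enters no child. For an inbound crossing, all but at most $5N/\theta$ blocks have a local train of that window such that every excursion into a child of the block fits a stop of this train.*

*Proof.* An outbound crossing has at most $2$ spare units of time, too few for an excursion.

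An inbound crossing has at most $4N\ell_0+2\le5N\ell_0$ spare units. So for all but $5N/\theta$ blocks, the time spent inside the block exceeds the length of its roads by less than $\theta\ell_0$. In such a block no road edge is traversed twice, and the vehicle rides a train of this window on every road. Its offset varies by less than $\theta\ell_0$, so the offsets of the trains ridden differ by less than $3\ell_0$. They are therefore all the same train.

At each junction, the vehicle arrives at most one unit before this train and leaves at most one unit after it. If the train stops, any excursion there fits the stop. If it does not, there is no time for one. □

### 3.5 The recursive instance

The gadget $G_0$ is an edge of length $2r$, always green, that leads to a customer of profit $1$. Its duration is $4r$. For $h\ge1$, the gadget $G_h$ has $\log M$ nested layers of doublers followed by one layer of selectors, whose children are copies of $G_{h-1}$.

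A slot of $G_h$ generates $M$ slots in each of these selectors. In every inbound window of the $j$-th of them, there is one local train for each set of $\mathcal S_j$.

To define the stops, give every slot of a copy of $G_h$ a *name* $\omega\in\mathbb F_q^{H-h}$, and put
$$\lambda_\omega(x,y,z)=z+y\sum_i\omega_ix^i.$$
A train for the set $S$, generated by the slot $\omega$, stops at the child indexed by $w$ exactly when $\lambda_\omega(w)\in S$. The new slot is named by appending the number of $S$ to $\omega$. Distinct slots of the same copy thus have distinct names.

The instance is $G_H$ with a single slot $[0,T]$, whose name is empty. Both depots are at its root.

**Proposition 6.** *If the formula is satisfiable, some route visits every customer. Otherwise, every route visits at most a fraction $11/(\gamma H)$ of them.*

*Proof.* In the satisfiable case, fix sets that partition $\mathbb F_q$. Follow the expresses. In the $j$-th slot of each selector, take the local trains for the set chosen from $\mathcal S_j$. Every child then receives exactly one stop, during which all its customers are visited, by induction.

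For the unsatisfiable case, put $c_h=1+\gamma h/5$. We prove that if all excursions into a copy of $G_h$ fit some $k$ of its slots, then the fraction of its customers visited is at most
$$\frac{2k}{k+c_h}+\frac{hk}{H^2}.\tag{2}$$
The proposition is the case $h=H$, $k=1$.

The bound is trivial if $k=0$ or $k\ge c_h$, which covers $h=0$. So let $h\ge1$ and $1\le k<c_h$. Writing $c=c_{h-1}$, we have $k\le H$ and $k\le2c$.

*Discarding irregular parts.* Go through the layers $j=0,\dots,\log M$ of spines. We maintain that all excursions into a surviving spine of layer $j$ fit the $2^jk$ slots generated there. Assign each excursion to a slot that it fits, and discard the deepest section reached for each slot. Proposition 4 gives the invariant for the next layer.

A surviving selector section has at most $Mk$ inbound crossings. Discard the exceptional blocks of Proposition 5 for each of them. The fraction of customers discarded in total is at most
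$$\frac{2Mk}{b}+\frac{5NMk}{\theta R}=\frac{k}{H^2}.$$

*Counting slots in a surviving block.* For each of the $k$ names $\omega$ and each $j\le M$, Proposition 5 selects a set $S(\omega,j)\in\mathcal S_j$. If there is no corresponding crossing, choose the set arbitrarily. Define
$$Y_\omega(w)=|\{j:\lambda_\omega(w)\in S(\omega,j)\}|,\qquad Z(w)=\sum_\omega Y_\omega(w).$$
All excursions into child $w$ fit $Z(w)$ slots.

Let $w=(x,y,z)$ be uniform. Then each $\lambda_\omega(w)$ is uniform, so $\mathbb EZ=k$ and $Z\le2k$. The polynomials of two distinct names agree on at most $H$ values of $x$. Given any other $x$, the two labels are independent and uniform. Hence $\mathbb E[Y_\omega Y_{\omega'}]\ge1-H/q$, and
$$\operatorname{Var}Z\ge2\gamma k-k^2H/q\ge\gamma k.$$

*Averaging.* We use the identity
$$\frac{2Z}{Z+c}=\frac{2k}{k+c}+\frac{2c(Z-k)}{(k+c)^2}-\frac{2c(Z-k)^2}{(k+c)^2(Z+c)}.$$
Since $Z+c\le5c$, it gives
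$$\mathbb E\,\frac{2Z}{Z+c}\le\frac{2k}{k+c}-\frac{2k\gamma/5}{(k+c)^2}\le\frac{2k}{k+c+\gamma/5}=\frac{2k}{k+c_h}.$$
By induction, the fraction visited in the block is at most $2k/(k+c_h)+(h-1)k/H^2$. Adding the discarded fraction proves (2). □

### 3.6 Size of the instance and proofs of Theorems 1 and 2

By (1), a spine has duration at most $(O(K))^bF$. Here $F=2D'$ for a doubler and $F=O(KNR^2q^6D')$ for a selector. Consequently
$$\log T=O(\Xi\log K),\qquad\text{where }\Xi=H(MH^2\log M+\log q).$$
Taking $K$ to be a sufficiently large constant times $\Xi\log\Xi$ ensures $\Delta^K\ge T$.

There are $(b^{1+\log M}Rq^3)^H$ customers, and $O(K)$ times as many vertices. Therefore
$$H\le\log n=O\big(H(\log M\cdot\log(MH)+\log q)\big),\qquad \log T=O(\Xi\log\Xi).\tag{3}$$
Each arc has at most $(MN)^H\le n$ green intervals, and $\log T\le K\le n$. The instance can thus be written in time polynomial in $n$.

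For the TDPTP, give every customer profit $2T$. A route that serves $k\ge1$ customers then has value between $kT$ and $2kT$, so the gap remains $\Omega(H)$.

*Proof of Theorem 1.* Take $2m\le M<4m$ and $H=\lceil m^\eta\rceil$, for a fixed $\eta\in(0,1)$. Then $N=8$, and (3) gives $\log n=O(H\log^2m)$ and $\log\log n\ge\eta\log m$. A ratio $o(\log n/(\log\log n)^2)$ is therefore $o(H)$, and it decides satisfiability by Proposition 6.

A running time $2^{(\log n)^c}$ is $2^{O(m^{2c\eta})}$. Since $\eta$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. □

*Proof of Theorem 2.* Restrict departures to integer times and round the travel times up. This preserves FIFO. It also preserves the congestion bound, because all lengths are multiples of $r$. Rounding only forces some waiting, and the route of the satisfiable case already has integer times. So Proposition 6 still holds.

Let $H\le m^{1/4}$, and take $M$ within a factor $2$ of $\sqrt m/H$. Then $\log q=O(H\sqrt m)$, and (3) gives
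$$\log(nT)=O(H^2\sqrt m\log^2m).$$
For $H=\lceil m^{1/4-\delta}\rceil$, we have $(\log nT)^{1/4-\delta}=o(H)$ and $(nT)^{O(1)}=2^{o(m_0)}$. For any constant $H$, we have $(\log nT)^{2-\delta}=o(m_0)$. Either algorithm in the statement would therefore refute ETH. □

### 3.7 Consequences for relaxations

Lera-Romero & Miranda-Bront (2021) formulate the problem with elementary paths on a digraph of customers. Our instances convert to this form by taking earliest-arrival times between customers. In a tree, these are compositions of increasing piecewise linear functions along a unique path, so they have polynomial size. The optimum is unchanged.

The proofs above need only an estimate of the optimal value. We obtain the following.

**Corollary 1.** *Fix $\Delta>1$ and $0<\delta<1/4$, and consider upper bounds for the TDPTP with congestion factor at most $\Delta$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no bound computable in polynomial time has worst-case gap $o(\log n/(\log\log n)^2)$.*
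2. *Under ETH, no bound for integral instances computable in time polynomial in $nT$ has worst-case gap at most $(\log nT)^{1/4-\delta}$.*

The first part covers the formulation CTTBF of that paper with all its time-dependent flow and cut set inequalities, together with any further polynomially separable family. The second covers the time-expanded formulation with any such family.

## 4 A constant-factor algorithm for integral instances

The notation of Section 3 is not used from here on. After the preprocessing of Section 2.1, customers have profits in $\{1,\dots,2n\}$ and are at distance at most $2T$ from one another.

### 4.1 Clusters and sparse plans

We use the padded partitions of Bartal (1996); see also Fakcharoenphol et al. (2004). For every metric on $n$ points and every $D>0$, one can sample in polynomial time a partition into sets of diameter at most $D$. Any given ball of radius $\rho$ is split with probability $O(\rho\log n/D)$. As in Mendel & Naor (2007), we keep only the points that are padded at all scales.

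Let $L$ be the least integer with $2^L>2T$. For each $0\le i<L$, sample a partition of the customers with $D=2^{i-1}$. Let $V'$ consist of the customers whose ball of radius $2^i/\kappa$ is not split by the $i$-th partition, for any $i$. For a suitable integer $\kappa=O(L\log n)$, each customer belongs to $V'$ with probability at least $1/2$.

The *clusters of level $i$* are the parts of the common refinement of partitions $i,\dots,L-1$, restricted to $V'$. Level $L$ has the single cluster $V'$, and level $0$ has singletons. Clusters of level $i$ have diameter at most $2^i$ and are at distance at least $2^i/\kappa$ from each other. A *period of level $i$* is a time interval $[k2^i,(k+1)2^i)$ with $k$ an integer.

A *plan* is a sequence of *stops* $(v,t)$, with $v\in V'$ and strictly increasing integer times, that some route can keep. The *leg* between two consecutive stops may carry a *detour*. This is a walk between the two stops whose length is at most the duration of the leg divided by $\Delta$. A detour is feasible whatever the traffic.

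The profit of a plan is that of the customers of $V'$ on its stops and detours. A plan is *$\Gamma$-sparse* if, for every $i$, the stops in each cluster of level $i$ fall in at most $\Gamma$ periods of level $i$.

**Proposition 7.** *Let $X$ be the set of customers of $V'$ visited by an optimal route. For an explicit $\Gamma=(\log nT)^{O(\log2\Delta)}$, there is a $\Gamma$-sparse plan of profit $\Omega(p(X)/\Delta)$.*

The proof is given in Appendix A.

### 4.2 Searching over sparse plans

Sparsity lets us enumerate all entries into a cluster and all exits from it, in the manner of Arora (1998). For the detours we use a polynomial-time $\alpha$-approximation, with $\alpha=O(1)$, for static orienteering between prescribed endpoints in a symmetric metric (Bansal et al., 2004).

**Proposition 8.** *In time $(nT)^{O(\kappa\Gamma L)}$ one can find a route whose profit is at least $1/(\alpha+1)$ times that of every $\Gamma$-sparse plan.*

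*Proof.* A recursive call receives a cluster $C$ of level $i$, a list of *pieces* and a set $Z$ of customers already credited. Each piece is given by a first and a last stop in $C$. An empty list earns nothing. At level $0$, the call accepts only pieces consisting of a single stop, and credits the customer if it is outside $Z$.

At a level $i\ge1$, the call enumerates all ways to divide its pieces into at most $2\kappa\Gamma$ subpieces in total. Each subpiece has its first and last stop in one child cluster, and consecutive subpieces of a piece must be joined by feasible legs. For each division it does the following.

1. It takes the joining legs in turn. Whenever a leg admits a detour, it computes one with the static algorithm, counting only uncredited customers of $C$, and credits them. Let $Z_1$ be the set credited in this step.
2. It calls each child with its subpieces and the set $Z\cup Z_1$.

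It returns the successful division of largest total credit, and fails if there is none. At the top, we try every single piece compatible with the depots and the horizon. Every output is feasible, and no customer is credited twice. The depth is $L$, which gives the running time.

Now fix a $\Gamma$-sparse plan. For $i<L$, its *runs of level $i$* are obtained by cutting it at every leg of duration at least $2^i/\kappa$. The whole plan is the only run of level $L$. The customers of $V'$ on a run of level $i$, including its detours, lie in one cluster $C$ of that level. The runs of level $i-1$ inside $C$ start at least $2^{i-1}/\kappa$ apart, within $\Gamma$ periods of level $i$. There are thus at most $2\kappa\Gamma$ of them, so their division is enumerated.

Let $X_C$ be the set of customers of $V'$ on the level-$i$ runs in $C$. We claim that the call on these runs earns at least $p(X_C\setminus Z)/(\alpha+1)$. This is clear at level $0$.

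At a higher level, consider the correct division. The plan's detour on each joining leg was available to the static algorithm. Together these detours therefore have profit at most $\alpha\,p(Z_1)$ outside $Z\cup Z_1$. Hence
$$p(X_C\setminus Z)\le(\alpha+1)\,p(Z_1)+\sum_{C'\text{ child of }C}p\big(X_{C'}\setminus(Z\cup Z_1)\big),$$
and the claim follows by induction. □

*Proof of Theorem 3.* We have $\mathbb E\,p(X)\ge\mathrm{OPT}/2$. Apply Propositions 7 and 8. □

## 5 Conclusions

For routing with profits, the static problem is a singular case. Assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, the best quasi-polynomial ratio for orienteering is constant at $\Delta=1$ and is $(\log n)^{1-o(1)}$ at every fixed $\Delta>1$. No polynomially separable family of cuts avoids this in the worst case. For integral instances with a quasi-polynomial horizon, a constant returns, but under ETH it requires superpolynomial time.

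The hard instances have many speed changes per arc, so they do not conflict with the good performance of branch and cut on standard benchmarks.

Several questions remain open. For time polynomial in $nT$, there is a gap between the exponent $1/4$ of Theorem 2 and the logarithmic upper bound. We have not shown that the linear dependence on $\Delta$ in Theorem 3 is necessary. That theorem also does not cover continuous time, time windows or the net objective of the TDPTP.

## A Proof of Proposition 7

Let $t_x$ be the time at which the optimal route first visits $x\in X$. These times are distinct integers, and $d(x,y)\le|t_x-t_y|$. Any subset of the stops $(x,t_x)$ forms a plan.

We first set aside the customers in regions that the route visits too often, and try to recover their profit by detours. If this fails, we show that their profit is concentrated in a tiny fraction of the time. In that case one detour can collect the profit of many visits, which gives a contradiction.

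Let $u$ be the least power of two with $u\ge4\Delta$, and set
$$Q=64u=2^a,\qquad s=\lceil2\log(16\kappa(L+1)^2)\rceil,\qquad S=2a(s+1),$$
$$G=32(2u+1)5^S,\qquad\Lambda=2(L+1)G,\qquad w=\lfloor\log 2n^2\rfloor+1,\qquad\Gamma=4(L+1)w\Lambda.$$
Then $Q=O(\Delta)$ and $\Gamma=(\log nT)^{O(\log2\Delta)}$.

### A.1 Bundles

Process the levels $i=L,\dots,0$, removing customers from $X$ along the way. A *cell* of level $i$ is a nonempty set consisting of all remaining customers in one cluster and one period of that level. Sort the cells into $w$ classes by the integer part of the logarithm of their profit. While some cluster has $\Lambda$ cells in one class, remove $\Lambda$ of them as a *bundle of level $i$*.

Divide each bundle into $2(L+1)$ *groups* of $G$ cells that are consecutive in time. Each cell has at most twice the average profit of a cell in its bundle.

After level $i$ is processed, each of its clusters has fewer than $w\Lambda$ cells. It follows that before any level is processed, each of its clusters has at most $2w\Lambda$ cells. The customers that are never removed form a $\Gamma$-sparse plan. It remains to find a sparse plan of profit $\Omega(P/Q)$, where $P$ is the total profit of the bundles. We assume $P>0$.

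A *gap* is an interval $[t_x,t_y]$ of length at least $2^i$, where $x$ and $y$ belong to the same bundle of level $i$. The endpoints of any family of disjoint gaps form a $\Gamma$-sparse plan. To see this, fix a cluster of level $j$.

- Its stops from bundles of level at most $j$ lie in at most $2w\Lambda$ periods of level $j$.
- For each $i>j$, its stops from bundles of level $i$ lie in at most $2w\Lambda$ periods of level $i$. Each such period contains at most two of them, because their gaps are disjoint and have length at least $2^i$.

### A.2 Selecting detours

The next step is the stack algorithm for interval selection (Berman & DasGupta, 2000; Bar-Noy et al., 2001), run with marginal profits as in Levin & Wajc (2021). It is used only to prove existence.

Start with $Z=\emptyset$ and the zero measure $\sigma$ on the time axis. Consider all pairs $(J,Y)$, where $J$ is a gap and $Y\subseteq X$ lies on a detour for $J$. Scan them in order of the right endpoint of $J$. Whenever the *gain* $p(Y\setminus Z)$ exceeds $2\sigma(J)$, push the pair on a stack, add its gain to $\sigma$ at that endpoint, and add $Y$ to $Z$.

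At the end, $\sigma$ has total mass $p(Z)$, and
$$p(Y\setminus Z)\le2\sigma(J)\qquad\text{for every pair }(J,Y).\tag{4}$$

Now pop the stack, keeping each pair whose gap is disjoint from those already kept. A rejected pair has its right endpoint in a kept gap that was pushed later. By the pushing rule, the rejected gains total at most half of the kept gains. The kept pairs thus give a $\Gamma$-sparse plan of profit at least $2p(Z)/3$.

It is therefore enough to derive a contradiction from
$$p(Z)\le\frac{P}{512Q}.\tag{5}$$

### A.3 Return scales

A customer $x$ in a bundle of level $i$ *returns at scale* $j\ge i$ if its group contains a *witness* $y$ with
$$u2^j\le|t_x-t_y|<u2^{j+1}.$$
Fix one witness for each return. All return scales are below $L$.

We claim that a subset of a group, each of whose members has at most $k$ scales with a possible witness inside the subset, is covered by $5^k$ time intervals of length less than $2u2^i$. This is clear if its time span $D$ is less than $2u2^i$. Otherwise every member has a return scale given by a time difference of at least $D/2$. That scale has no witness within the member's own fifth of the span. Induction on $k$, applied to the five parts, proves the claim.

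Hence the customers of a group with fewer than $S$ return scales lie in at most $(2u+1)5^S=G/32$ cells. Over all groups, their profit is at most $P/16$.

Shift the dyadic intervals of lengths $2^0,\dots,2^{L+a}$ by a common uniform amount in $[0,2^{L+a})$, and call them *grid intervals*. Let $I_j(x)$ be the one of length $2^j$ that contains $t_x$. For a grid interval $I$ of length at most $2^L$, let $I^+$ be the grid interval of length $Q|I|$ that contains it.

A return of $x$ at scale $j$ is *captured* if the time of its witness lies in $I_j(x)^+$. This fails with probability at most $2u/Q=1/32$. By Markov's inequality, we can fix the shift so that the customers with more than half of their returns uncaptured have profit at most $P/16$.

Suppose that $x$ has a captured return at scale $j$, and let $I=I_j(x)$. Then
$$p(Y\setminus Z)\le2\sigma(I^+)\quad\text{whenever }Y\subseteq X\text{ lies on a closed walk through }x\text{ of length at most }3|I|.\tag{6}$$
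Indeed, the witness $y$ satisfies $d(x,y)\le2^i\le|I|$. So $Y$ lies on a walk between $x$ and $y$ of length at most $4|I|\le|t_x-t_y|/\Delta$. This is a detour for a gap inside $I^+$, and (4) applies.

### A.4 Concentration of the profit

Let $\nu(I)$ be the profit of the bundle customers outside $Z$ whose times lie in $I$, and let $g(I)=\nu(I)/|I|$. Call a grid interval $I$ a *drop* if $g(I)\le g(I^+)/16$.

Consider the grid intervals $J$ with $\nu(J)<32Q\,\sigma(J)$. The maximal ones are disjoint, so by (5) their union has $\nu$-measure at most $P/16$.

If $t_x$ is outside this union, every captured scale $j$ of $x$ gives a drop $I=I_j(x)$. Indeed, the customers with times in $I$ lie on a closed walk of length at most $2|I|$, so (6) gives
$$\nu(I)\le2\sigma(I^+)\le\frac{\nu(I^+)}{16Q}.$$

Next we show that many drops almost always come with a large overall increase in density. We have $\sqrt z\le(1+z)/2$ for all $z\ge0$, and $2\sqrt z\le(1+z)/2$ for $z\le1/16$. If $g(J)>0$, the ratios $g(I)/g(J)$ over the intervals with $I^+=J$ average to $1$. Therefore, for every $J$,
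$$\sum_{I:\,I^+=J}2^{\mathbf 1[I\text{ is a drop}]}\,|I|\sqrt{g(I)}\le|J|\sqrt{g(J)}.$$

Fix levels $j'<j\le L$ that are congruent modulo $a$, and a grid interval $J$ of length $2^j$. For a grid interval $I\subset J$ of length $2^{j'}$, let $k(I)$ count the drops among those of $I,I^+,I^{++},\dots$ that lie strictly inside $J$. Iterating the last inequality gives
$$\sum_I2^{k(I)}\,|I|\sqrt{g(I)}\le|J|\sqrt{g(J)}.$$
Call $I$ *exceptional* for $J$ if $k(I)\ge s$ and $g(I)\le2^sg(J)$. These intervals have total $\nu$-measure at most
$$\sqrt{2^sg(J)}\cdot2^{-s}\,|J|\sqrt{g(J)}=2^{-s/2}\nu(J).$$
Summing over $J$ and over the pairs of levels gives at most $(L+1)^2\,2^{-s/2}P\le P/16$.

### A.5 The contradiction

Discard the following bundle customers:

1. those in $Z$, or in a bundle with more than half of its profit in $Z$;
2. those with fewer than $S$ return scales;
3. those with more than half of their returns uncaptured;
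4. those outside $Z$ whose time lies in a grid interval $J$ with $\nu(J)<32Q\,\sigma(J)$;
5. those outside $Z$ whose time lies in an exceptional interval.

The first kind has profit at most $3p(Z)\le P/16$, and so has each of the others at most $P/16$. The survivors therefore have profit at least $P/2$.

A survivor $x$ has at least $a(s+1)$ captured scales. Choose $j_0<\dots<j_s$ among them that are congruent modulo $a$. Each gives a drop. Since $x$ is not of the fifth kind,
$$g(I_{j_0}(x))>2^s\,g(I_{j_s}(x)).\tag{7}$$
Assign $x$ to $I_{j_s}(x)$.

Fix a grid interval $I$ with a nonempty set $X_I$ of assigned customers. Call a bundle cell *active* if it meets $X_I$.

*The active cells are short in total.* Fix a level $i$, and consider the intervals $I_{j_0}(x)$ for the customers $x\in X_I$ in bundles of that level. By (7), the maximal ones have total length at most $2^{-s}|I|$. Their lengths are multiples of $2^i$, so they meet at most $2\cdot2^{-s}|I|/2^i$ periods of level $i$. Each period holds at most $\kappa$ cells of that level, because distinct clusters are at least $2^i/\kappa$ apart. Summing over the levels gives
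$$\sum_{\text{active cells}}2^{\text{level}}\le2\kappa(L+1)2^{-s}|I|.\tag{8}$$

*Each bundle has at most $2G$ active cells.* A group that meets $X_I$ contains a witness whose time is outside $I$. Its time span therefore contains an endpoint of $I$. The groups of a bundle have disjoint spans, so at most two of them meet $X_I$.

*One detour collects many visits.* For each bundle $B$ with $k\ge1$ active cells, choose the $(L+1)k\le\Lambda$ cells of $B$ that have the most profit outside $Z$. This profit is at least $(L+1)k\,p(B)/(2\Lambda)$, whereas $p(X_I\cap B)\le2k\,p(B)/\Lambda$. The union $Y$ of all chosen cells thus satisfies
$$p(Y\setminus Z)\ge\frac{L+1}{4}\,p(X_I).$$

Take a closed walk through $X_I$ of length at most $2|I|$. A chosen cell of level $i$ can be attached at a customer of $X_I$ in the same bundle, at extra length at most $3\cdot2^i$. By (8), the resulting closed walk has length at most
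$$2|I|+6\kappa(L+1)^2\,2^{-s}|I|\le3|I|.$$
Now (6) yields $(L+1)\,p(X_I)\le8\sigma(I^+)$.

Sum this over the grid intervals of lengths $2^0,\dots,2^L$. Each time belongs to $I^+$ for exactly $Q$ intervals $I$ of each length. Therefore
$$(L+1)\frac P2\le8Q(L+1)\,p(Z),$$
which contradicts (5). This completes the proof. □
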